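\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Fixed versus random residual tolerances in the inexact Newton--MINRES method for self-concordant functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the Newton steps needed to minimize a self-concordant function when each linear system is solved by MINRES, stopped at a relative residual tolerance measured in an \emph{arbitrary} fixed Euclidean norm. Let $\kappa$ be the condition number of the problem in that norm. For bounded initial gap and fixed accuracy, any fixed tolerance in $(0,1)$ gives $O(\kappa^{1/4}\log\kappa)$ steps. No sequence of tolerances prescribed in a compact subinterval of $(0,1)$ has a worst case of smaller order than $\kappa^{1/4}$. If the tolerances are instead drawn \emph{at random}, uniformly from $(0,1)$ or from an explicit law on any given subinterval, then $\exp(O((\log\log\kappa)^2))$ steps suffice with high probability. Up to the constant in the exponent, this is optimal among all rules that keep the tolerances above a positive constant.

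We apply these results to barrier path following with a single preconditioner, and to a Kantorovich-type theorem for Newton--LSQR with unpreconditioned residuals.
\end{abstract}

\section*{Introduction}

Large nonlinear equations
\[
F(x)=0
\]
are usually solved by an inexact Newton method. A Krylov solver is applied to $F'(x_k)S=-F(x_k)$ and is stopped as soon as
\[
|F(x_k)+F'(x_k)S|\le\theta_k|F(x_k)|,
\]
where $|\cdot|$ is the Euclidean norm supplied by the coordinates or by a preconditioner. The complexity theory of Newton's method rests on the theorems of Kantorovich, of Smale \cite{Smale} and of Nesterov and Nemirovskii \cite{NN}. This theory is affine invariant, so ill-conditioning does not affect its iteration bounds. The stopping test above is not affine invariant.

Ferreira and Svaiter \cite{FS} asked for a tolerance that can be chosen in advance, so that homotopy and interior point methods neither over-solve nor under-solve their linear systems. They proved that a fixed tolerance works under semi-local assumptions, including those for self-concordant and for analytic functions. Their test, however, measures residuals after multiplication by the exact inverse $F'(x_0)^{-1}$, which a homotopy method has to renew at every stage. We ask how much of the invariant theory survives when the norm is unrelated to the derivative and the tolerances are unrelated to the condition number $\kappa$.

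A fixed tolerance gives linear convergence in a neighborhood that depends on the conditioning \cite{DES}. The invariant local results of \cite{Morini,Ypma} control either the error in the step or the product of the tolerance and a condition number. For self-concordant functions, Zhang and Xiao \cite{ZX} obtain an iteration bound free of $\kappa$ by taking $\theta_k=\kappa^{-1/2}/20$. For smooth strongly convex functions, not necessarily self-concordant, Lim and Roosta \cite{LR} use minimal residual steps and a line search. They obtain $O(\kappa^2\log(1/\varepsilon))$ iterations for any tolerance, and $O(\kappa\log(1/\varepsilon))$ with a different inner stopping rule.

We answer the question for self-concordant functions, with MINRES \cite{PS75} as the solver. For bounded initial gap and fixed relative accuracy, and for tolerances confined to an interval $[\theta_-,\theta_+]$ with $0<\theta_-<\theta_+<1$, the worst-case number of Newton steps is
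\[
\begin{array}{ll}
\kappa^{1/4},\ \text{up to a factor } O(\log\kappa), &\text{for every prescribed sequence }\{\theta_k\},\\[.3em]
\exp\big(\Theta((\log\log\kappa)^2)\big), &\text{for suitably distributed random }\theta_k .
\end{array}
\]
Thus an arbitrarily small random perturbation of the tolerance removes every power of $\kappa$, somewhat as in smoothed analysis \cite{ST}, although the problem itself is not perturbed. In particular, a barrier method with parameter $\nu$ that keeps its initial Hessian as preconditioner along the whole path needs only $\sqrt\nu\,(\nu/\varepsilon)^{o(1)}$ inexact steps, with high probability. All theorems count outer iterations in exact arithmetic, and the constants are not optimized.

The obstacle is that the linearization error of a step, small in the invariant norm, can be enormous in the norm of the test. The following steps are then spent removing this error, and they create errors of their own. In place of a scalar majorant we follow the invariant distance from the gradient to every Euclidean ball centered at the origin. MINRES increases none of these distances, and as a result the corrections nest to depth only $O(\log\log\kappa)$. A prescribed tolerance can be in resonance with them, while a random one cannot.

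The paper is organized as follows. Section~\ref{sec:def} contains definitions and known facts, and Section~\ref{sec:main} states the main results. Section~\ref{sec:basic} establishes the properties of MINRES that we need. Section~\ref{sec:iter} studies blocks of consecutive Newton steps. The upper bounds are proved in Section~\ref{sec:conv} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:special} treats path following and nonlinear equations.

\section{Basic definitions and auxiliary results}\label{sec:def}

We work in $\R^n$ with an inner product $\ip\cdot\cdot$ and its norm $|\cdot|$. A fixed positive definite preconditioner amounts to a change of this inner product.

A $C^3$ function $f$ on an open convex set $\Omega$ is \emph{self-concordant} if $f''$ is positive definite, $f\to+\infty$ at every boundary point of $\Omega$, and $|f'''(x)[h,h,h]|\le2\|h\|_x^3$. Here
\[
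\|h\|_x=\ip{h}{f''(x)h}^{1/2},\qquad \|v\|_x^*=\ip{v}{f''(x)^{-1}v}^{1/2}.
\]
The Newton decrement is $\lambda(x)=\|f'(x)\|_x^*$. If $\lambda^2\le\nu$ on $\Omega$, where $\nu\ge1$, then $f$ is a \emph{$\nu$-barrier}.

\begin{proposition}\label{pr:sc}
Let $f$ be self-concordant, $x\in\Omega$ and $\eta=\|y-x\|_x$.
\begin{enumerate}
\item If $\eta<1$, then $y\in\Omega$, $(1-\eta)^2f''(x)\preceq f''(y)\preceq(1-\eta)^{-2}f''(x)$, and
\begin{gather*}
\|f'(y)-f'(x)-f''(x)(y-x)\|_x^*\le\frac{\eta^2}{1-\eta},\\
f(y)\le f(x)+\ip{f'(x)}{y-x}+\frac{\eta^2}{2(1-\eta)}.
\end{gather*}
\item If $y\in\Omega$, then $\ip{f'(y)-f'(x)}{y-x}\ge\eta^2/(1+\eta)$ and
$f(y)\ge f(x)+\ip{f'(x)}{y-x}+\eta-\log(1+\eta)$.
\item If $\lambda(x)\le1/2$, then $f(x)-\inf f\le\lambda(x)^2$.
\item If $f$ is a $\nu$-barrier and $y\in\Omega$, then $\ip{f'(x)}{y-x}\le\nu$.
\end{enumerate}
\end{proposition}
\begin{proof}
See \cite[Sections 4.1 and 4.2]{Nesterov}.
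\end{proof}

We also use the following case of the Azuma--Hoeffding inequality. If $X_1,\dots,X_B\in\{0,1\}$ and each $X_l$ equals $1$ with conditional probability at least $1/2$ given the preceding ones, then
\begin{equation}\label{eq:hoeff}
\Pr(X_1+\dots+X_B<B/4)\le e^{-B/8}.
\end{equation}

Let $H$ be symmetric positive definite and $g\ne0$. The $j$-th MINRES iterate $s^j$ minimizes $|g-Hs|$ over $\mathcal K_j=\operatorname{span}\{g,\dots,H^{j-1}g\}$, with $s^0=0$. The residuals $r^j=g-Hs^j$ decrease strictly in norm until they vanish. The \emph{MINRES step for $(H,g)$ with tolerance $\theta\in[0,1)$} is $s^m$, where $m$ is the first index with $|r^m|\le\theta|g|$. For $g=0$ the step is $0$.

\begin{definition}\label{def:diffuse}
A probability law on $(0,1)$ with distribution function $\Phi$ is \emph{$\alpha$-diffuse}, where $\alpha>0$, if
\[
\Phi(e^{-u}t)\ge\tfrac12\Phi(t)\qquad\text{whenever }\Phi(t)>0\text{ and }0\le u\le\frac{\alpha}{(1-\log\Phi(t))^2}.
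\]
\end{definition}

\begin{proposition}\label{pr:laws}
The uniform law on $(0,\bar\theta)$, $\bar\theta\le1$, is $(\log2)$-diffuse. If $0<\theta_-<\theta_+<1$, $w=\theta_+-\theta_-$ and $U$ is uniform on $(0,1)$, then the law of
\[
\theta_-+\frac{w}{1-\log U}\in[\theta_-,\theta_+]
\]
is $(w/3)$-diffuse.
\end{proposition}
\begin{proof}
In the first case $\Phi(e^{-u}t)\ge e^{-u}\Phi(t)$. In the second it suffices to take $t\in(\theta_-,\theta_+]$. Then $\Phi(t)=e^{1-z}$ with $z=w/(t-\theta_-)\ge1$, and
\[
t-e^{-u}t\le u\le\frac w{3z^2}\le\frac wz-\frac w{z+\log2}.
\]
Hence replacing $t$ by $e^{-u}t$ increases $z$ by at most $\log2$.
\end{proof}

\section{The inexact Newton method with Euclidean residual error}\label{sec:main}

Given a self-concordant $f$, a point $x_0\in\Omega$ and tolerances $\theta_k\in[0,1)$, let $s_k$ be the MINRES step for $(f''(x_k),f'(x_k))$ with tolerance $\theta_k$, and put
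\begin{equation}\label{eq:method}
x_{k+1}=x_k-\frac{s_k}{\max\{1,4\|s_k\|_{x_k}\}},\qquad k=0,1,\dots.
\end{equation}
The method uses only gradients and Hessian-vector products. Our first theorem bounds its number of steps.

\begin{theorem}\label{th:upper}
Let $f$ be self-concordant with minimum value $f_*$, and suppose that
\[
\mu I\preceq f''(x)\preceq MI\qquad\text{whenever } f(x)\le f(x_0),
\]
with $\mu>0$. Put $\kappa=M/\mu$ and $\Delta=f(x_0)-f_*$, and take $\varepsilon,\beta\in(0,1)$. Then \eqref{eq:method} is well defined, $\{f(x_k)\}$ is non-increasing, and the inequality
\[
f(x_k)-f_*\le\varepsilon\min\{1,\Delta\}
\]
holds in each of the following cases.
\begin{itemize}
\item[i)] If all $\theta_k\le\bar\theta<1$, it holds for
\[
k\ge\frac{C}{1-\bar\theta}\,\kappa^{1/4}\log(16\kappa)\Big(1+\Delta+\log\frac1\varepsilon\Big),
\]
where $C$ is an absolute constant.
\item[ii)] If the $\theta_k$ are independent with a common $\alpha$-diffuse law, then with probability at least $1-\beta$ it holds for all
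\[
k\ge\exp\big(C(\log\log16\kappa)^2\big)\Big(1+\Delta+\log\frac1{\varepsilon\beta}\Big),
\]
where $C$ depends only on $\alpha$.
\end{itemize}
\end{theorem}

The second theorem gives the corresponding lower bounds. They hold even for starting points from which the exact Newton method converges quadratically.

\begin{theorem}\label{th:lower}
Let $0<\theta_-\le\theta_+<1$ and $0<b\le1/4$. There is $c>0$ such that the following holds for all sufficiently large $\kappa$. In both items $f$ is self-concordant on the whole space, $\mu I\preceq f''\preceq MI$ with $M/\mu\le\kappa$, and $0<\lambda(x_0)\le b$.
\begin{itemize}
\item[i)] For every sequence $\{\theta_k\}\subset[\theta_-,\theta_+]$ there are $f:\R^3\to\R$ and $x_0$ such that
\[
f(x_k)-f_*\ge\tfrac12(f(x_0)-f_*),\qquad k\le c\,\kappa^{1/4}.
\]
\item[ii)] There are $n\le\log\kappa$, $f:\R^n\to\R$ and $x_0$ such that, for every sequence $\{\theta_k\}\subset[\theta_-,1)$,
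\[
f(x_k)-f_*\ge\tfrac12(f(x_0)-f_*),\qquad k\le\exp\big(c(\log\log\kappa)^2\big).
\]
\end{itemize}
\end{theorem}

\begin{remark}
The function in Theorem~\ref{th:lower} ii does not depend on the tolerances, so that bound applies to adaptive and randomized rules as well. If $\kappa$ is known, one can instead repeat $O(\log\kappa)$ solves before moving, which amounts to the tolerance of order $\kappa^{-1/2}$ used in \cite{ZX}. The theorem shows that the usual method, which moves after each solve, admits no bound polynomial in $\log\kappa$.
\end{remark}

\section{Basic results}\label{sec:basic}

In this section $H$ is fixed, $\mu I\preceq H\preceq MI$, and $\|v\|^*=\ip v{H^{-1}v}^{1/2}$. Define
\[
d(v,\rho)=\min\{\|v-w\|^*:|w|\le\rho\},\qquad\rho\ge0.
\]
This function is convex and non-increasing in $\rho$, $d(v,0)=\|v\|^*$, and
\begin{equation}\label{eq:d}
|v|\le\rho+\sqrt M\,d(v,\rho),\qquad d(v,\rho')\le d(v,\rho)+\frac{\rho-\rho'}{\sqrt\mu}\quad(0\le\rho'\le\rho).
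\end{equation}

Item 1 of the next lemma is known, see \cite{FoS,LiuR}. Item 2 is a form of the regularizing property of the discrepancy principle \cite{Nemirovskii}, which Hanke \cite{Hanke} applied to truncated Newton methods for ill-posed problems. The factor $2$ in item 3 is akin to Yuan's bound for truncated conjugate gradients \cite{Yuan}. We prove all items in the form needed here.

\begin{lemma}\label{lm:minres}
Let $s$ be the MINRES step for $(H,g)$ with tolerance $\theta$, and put
\[
r=g-Hs,\qquad\tau=\theta|g|,\qquad\eta=\ip s{Hs}^{1/2},\qquad a=\ip gs .
\]
Then:
\begin{enumerate}
\item $\eta^2\le a$, $\eta\le\|g\|^*$ and $(\|r\|^*)^2\le(\|g\|^*)^2-a$;
\item $\eta\le d(g,\rho)/(1-\rho/\tau)$ for $0\le\rho<\tau$;
\item $\eta^2\le2\eta\,d(g,\rho)+2(1-|r|/\rho)a$ for $\rho\ge|r|$, $\rho>0$, and $\eta\le2d(g,|r|)$;
\item $d(r,\rho)\le d(g,\rho)$ for every $\rho\ge0$.
\end{enumerate}
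\end{lemma}
\begin{proof}
We may assume $g\ne0$, so that $s=s^m$ with $m\ge1$. Since $r^j\in\mathcal K_{j+1}$ and $r^j\perp H\mathcal K_j$, the vectors $r^0,\dots,r^{m-1}$ form an $H$-orthogonal basis of $\mathcal K_m$, and $\ip{r^i}{r^j}=|r^j|^2$ for $i\le j$. Write $s=\sum_{j<m}c_jr^j$. Then
\[
c_j\ip{r^j}{Hr^j}=\ip{r^j}{g-r}=|r^j|^2-|r|^2,
\]
so $c_j\ge0$ and
\[
a=\sum c_j|r^j|^2,\qquad\eta^2=\sum c_j(|r^j|^2-|r|^2),\qquad|s|\le z:=\sum c_j|r^j|.
\]
Item 1 follows, because $a\le\|g\|^*\eta$ and $(\|r\|^*)^2=(\|g\|^*)^2-2a+\eta^2$.

Splitting $g$ as in the definition of $d$ gives
\begin{equation}\label{eq:split}
a\le\eta\,d(g,\rho)+\rho z.
\end{equation}
As $|r^j|>\tau$ for $j<m$, we have $\tau z\le a$, and item 2 follows from \eqref{eq:split} and $\eta^2\le a$. Next,
\[
\eta^2\le2\sum c_j|r^j|(|r^j|-|r|)=2(a-|r|z).
\]
Bounding $z$ from below by \eqref{eq:split} gives the first part of item 3. The second part is the case $\rho=|r|$, or item 1 if $r=0$.

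For item 4, write $r^j=q_j(H)g$ and $s=p(H)g$, where $q_0=1$, $p=\sum_{j<m}c_jq_j$ and $q_m(t)=1-tp(t)$. Every earlier iterate has a representation of the same kind with non-negative coefficients. By induction, $p(-\sigma)\ge0$ and $q_m(-\sigma)\ge1$ for $\sigma>0$. If $\psi$ is a polynomial of degree at most $m$, then $(\psi(t)-\psi(-\sigma))/(t+\sigma)$ has degree less than $m$. Hence $r\perp H\mathcal K_m$ gives
\[
\ip r{H(H+\sigma I)^{-1}\psi(H)g}=\psi(-\sigma)\ip r{H(H+\sigma I)^{-1}g}.
\]
The choice $\psi=q_m$ shows that the last inner product is non-negative. The choice $\psi=p$ then gives $\ip r{(H+\sigma I)^{-1}(g-r)}\ge0$, and therefore
\[
\ip r{(H+\sigma I)^{-1}r}\le\ip g{(H+\sigma I)^{-1}g},\qquad\sigma>0.
\]
Finally, Lagrange duality with multiplier $1/\sigma$ gives
\[
d(v,\rho)^2=\sup_{\sigma>0}\big[\ip v{(H+\sigma I)^{-1}v}-\rho^2/\sigma\big],
\]
and item 4 follows.
\end{proof}

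\section{The inexact Newton iteration}\label{sec:iter}

Consider a sequence of pairs $(H_k,g_k)$ with $\mu I\preceq H_k\preceq MI$, the $k$-th pair being determined by $\theta_0,\dots,\theta_{k-1}$. Let $s_k,r_k,\tau_k,\eta_k,a_k$ be the quantities of Lemma~\ref{lm:minres} for $(H_k,g_k,\theta_k)$. Let $\|\cdot\|_k^*$ and $d_k(\rho)=d(g_k,\rho)$ be formed with $H_k$, and put
\begin{gather*}
\lambda_k=\|g_k\|_k^*,\qquad R_k=|r_k|,\qquad P_T=\sum_{k<T}\eta_k,\qquad A_T=\sum_{k<T}a_k,\\
\ell=\min\{1,\lambda_0\},\qquad\kappa=M/\mu,\qquad L=\log(8\sqrt\kappa)\ge2.
\end{gather*}

\begin{definition}
The sequence is \emph{admissible} if, whenever $\eta_k\le1/4$,
\begin{equation}\label{eq:adm}
\|g_{k+1}-r_k\|_{k+1}^*\le2\eta_k^2,\qquad
\frac{\|\cdot\|_k^*}{1+2\eta_k}\le\|\cdot\|_{k+1}^*\le(1+2\eta_k)\|\cdot\|_k^*.
\end{equation}
\end{definition}

By item 1 of Proposition~\ref{pr:sc}, the pairs $(f''(x_k),f'(x_k))$ generated by \eqref{eq:method} satisfy \eqref{eq:adm}. From now on the sequence is admissible and $\lambda_0>0$. Statements about the first $T$ steps use admissibility only for those steps, and apply equally to any later block of steps.

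If $\eta_k\le1/4$, then \eqref{eq:adm}, item 4 of Lemma~\ref{lm:minres} and \eqref{eq:d} give
\begin{gather}
d_{k+1}(\rho)\le(1+2\eta_k)d_k(\rho)+2\eta_k^2,\qquad\rho\ge0,\label{eq:mono}\\
d_{k+1}(R_k)\le2\eta_k^2,\qquad|g_{k+1}|\le R_k+2\sqrt M\eta_k^2.\label{eq:reset}
\end{gather}
In particular, if $\eta_i\le\min\{1/4,\gamma d_i(\rho)\}$ for $j\le i<k$, then
\begin{equation}\label{eq:stab}
d_k(\rho)\le d_j(\rho)\exp\Big(2(1+\gamma)\sum_{j\le i<k}\eta_i\Big).
\end{equation}

Call the block of steps $0,\dots,T-1$ \emph{short} if $P_T\le1/20$ and $\lambda_k\ge\lambda_0/2$ for $k\le T$.

\begin{lemma}\label{lm:short}
If $P_T\le1/20$, then $\lambda_k\le2\lambda_0$ for $k\le T$. If $P_T\le\ell/20$, the block is short. In a short block,
\begin{equation}\label{eq:range}
\tfrac14\sqrt\mu\,\lambda_0\le R_k\le\tau_k\le|g_k|\le2\sqrt M\lambda_0,\qquad k<T,
\end{equation}
and the ratio of the two outer terms is $e^L$.
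\end{lemma}
\begin{proof}
Since $\eta_k\le\lambda_k$, \eqref{eq:mono} gives $\lambda_{k+1}\le(1+4\eta_k)\lambda_k$, which proves the first claim. By \eqref{eq:adm},
\[
\lambda_{k+1}\ge\frac{\lambda_k-\eta_k}{1+2\eta_k}-2\eta_k^2\ge\lambda_k-2\eta_k(1+\lambda_k).
\]
If $P_T\le\ell/20$, the total loss is at most $\ell(1+2\lambda_0)/10\le3\lambda_0/10$, which proves the second. In a short block $\eta_k^2\le\eta_k\lambda_k\le\lambda_0/10$. By \eqref{eq:d} and \eqref{eq:reset}, $R_k\ge\sqrt\mu(\lambda_{k+1}-2\eta_k^2)\ge\sqrt\mu\lambda_0/4$. Finally, $|g_k|\le\sqrt M\lambda_k$.
\end{proof}

The next lemma bounds the length of a block independently of the number of its steps.

\begin{lemma}\label{lm:length}
In a short block, $P_T\le2\sqrt{LA_T}+16LA_T$.
\end{lemma}
\begin{proof}
If $R_i\ge R_j$, then $\eta_i\le2d_i(R_j)$ by item 3 of Lemma~\ref{lm:minres}. Hence \eqref{eq:reset} and \eqref{eq:stab} give, for $j<k$,
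\begin{equation}\label{eq:above}
d_k(R_j)\le4\eta_j^2\qquad\text{if }R_i\ge R_j\text{ for all }j<i<k.
\end{equation}
Let the \emph{parent} of $k$ be the largest $j<k$ with $R_j\le R_k$, if there is one. Partition the block into classes of indices with the same parent, the indices without a parent forming one class. If $k'<k$ are consecutive members of a class, then $R_k<R_{k'}$. Moreover $R_i\ge R_{k'}$ for $k'<i<k$, since the first $i$ violating this would belong to the class. Thus $d_k(R_{k'})\le4\eta_{k'}^2$.

Consider a non-empty class with parent $j$. Its first member is $j+1$, and $\eta_{j+1}\le2d_{j+1}(R_j)\le4\eta_j^2$. Put $\rho=R_j-\sqrt\mu\,\eta_j^2$, which is positive by \eqref{eq:range} and $\eta_j^2\le\lambda_0/10$. By \eqref{eq:above} and \eqref{eq:d}, every member $k$ has $d_k(\rho)\le5\eta_j^2$. For consecutive members $k'<k$, convexity of $d_k$ gives
\[
\eta_k\le2d_k(R_k)\le8\eta_{k'}^2+10t_k\eta_j^2,\qquad
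t_k:=\frac{R_{k'}-R_k}{R_{k'}-\rho}\le\log\frac{R_{k'}-\rho}{R_k-\rho}.
\]
All members satisfy $R_j\le R_k\le R_{j+1}\le R_j+2\sqrt M\eta_j^2$, by \eqref{eq:reset}. Hence the sum of the $t_k$ over the class is at most $\log(1+2\sqrt\kappa)\le L$.

The class without a parent begins with $0$, and $\eta_0\le\sqrt{a_0}$. For consecutive members $k'<k$, item 3 of Lemma~\ref{lm:minres} with $\rho=R_{k'}$ gives
\[
\eta_k\le8\eta_{k'}^2+\sqrt{2t_ka_k},\qquad t_k:=1-\frac{R_k}{R_{k'}}\le\log\frac{R_{k'}}{R_k}.
\]
By \eqref{eq:range}, these $t_k$ also have sum at most $L$.

Each index is the parent of at most one class and plays the role of $k'$ at most once. Summing, and using the Cauchy--Schwarz inequality, we get
\[
P_T\le\sqrt{(1+2L)A_T}+(12+10L)\sum_{k<T}\eta_k^2.
\]
The result follows from $\eta_k^2\le a_k$ and $L\ge2$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

We show that a sufficiently long block makes definite progress, first for arbitrary tolerances and then for random ones.

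\begin{proposition}\label{pr:det}
If all $\theta_k\le\bar\theta<1$ and $T>8\kappa^{1/4}/(1-\bar\theta)$, then $A_T>\ell^2/(10^4L)$.
\end{proposition}
\begin{proof}
Suppose that $A_T\le\ell^2/(10^4L)$, so that $\eta_k\le\ell/100$ for $k<T$. If $P_k\le\ell/40$ and $k<T$, then $P_{k+1}\le\ell/20$, and Lemmas~\ref{lm:short} and \ref{lm:length} improve this to $P_{k+1}\le\ell/50+16\ell^2/10^4\le\ell/40$. By induction $P_T\le\ell/40$, and the block is short. By \eqref{eq:reset},
\[
|g_{k+1}|^{1/2}\le\bar\theta^{1/2}|g_k|^{1/2}+\sqrt2\,M^{1/4}\eta_k.
\]
Summing over $k$, and using \eqref{eq:range} and $\ell\le\sqrt{\lambda_0}$, we obtain
\[
(1-\bar\theta^{1/2})\,T\,\frac{\mu^{1/4}\sqrt{\lambda_0}}2\le|g_0|^{1/2}+\sqrt2\,M^{1/4}P_T\le2M^{1/4}\sqrt{\lambda_0}.
\]
Thus $T\le8\kappa^{1/4}/(1-\bar\theta)$, a contradiction.
\end{proof}

\begin{proposition}\label{pr:rand}
Let the $\theta_k$ be independent with a common $\alpha$-diffuse law. There is an integer $T\le\exp(C\log^2L)$, depending only on $\alpha$ and $L$, such that $A_T>\ell^2/T^4$ with probability at least $1/2$. Here $C$ depends only on $\alpha$.
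\end{proposition}
\begin{proof}
Enlarging $M$, we may assume that $L$ exceeds any given constant depending on $\alpha$. Put
\[
B=\lfloor L^2\rfloor+1,\qquad D=\lceil\log_2L\rceil,\qquad T=(B+1)^{D+1}.
\]
Since $\log T=O(\log^2L)$, for large $L$ we have
\begin{equation}\label{eq:par}
\frac8L\le\frac\alpha{(1+\log4T)^2},\qquad Te^{-B/8}\le\frac14,\qquad T\ge20L.
\end{equation}
For $j<T$, let $j^+$ be the first $k\in(j,T)$ with $g_k\ne0$ and $\tau_k\le e^{1/L}\tau_j$, and let $j^+=T$ if there is none. Put $T^+=T$. The \emph{chain} from $j$ is $j_0=j$, $j_{l+1}=j_l^+$.

\emph{Step 1. With probability at least $1/2$, every $j<T$ satisfies}
\begin{equation}\label{eq:event}
j_B=T\qquad\text{or}\qquad\tau_{j_B}<e^{-L}\tau_j.
\end{equation}
Fix $j$. Let $k\in(j,T)$ have $g_k\ne0$, and let $i$ be the last member of the chain before $k$. Then $k$ joins the chain exactly when $\theta_k\le t_k:=e^{1/L}\tau_i/|g_k|$, and $t_k$ is determined by $\theta_0,\dots,\theta_{k-1}$. Call such a member \emph{good} if $\theta_k\le e^{-8/L}t_k$ or $\Phi(t_k)<1/(4T)$. By Definition~\ref{def:diffuse} and \eqref{eq:par}, given $\theta_0,\dots,\theta_{k-1}$ and given that $k$ joins the chain, $k$ is good with probability at least $1/2$.

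Let $X_l=1$ if $j_l=T$ or $j_l$ is good, and $X_l=0$ otherwise. Summing over the possible values of $j_l$ shows that \eqref{eq:hoeff} applies. Also $\Pr(\Phi(\theta_k)<1/(4T))\le1/(4T)$ for each $k$. Hence, outside an event of probability at most $Te^{-B/8}+1/4\le1/2$, every chain has $X_1+\dots+X_B\ge B/4$, and $\Phi(\theta_k)\ge1/(4T)$ for all $k<T$. In that case each good member has $\Phi(t_k)\ge\Phi(\theta_k)\ge1/(4T)$, and so $\theta_k\le e^{-8/L}t_k$. If $j_B<T$, it follows that
\[
\log\frac{\tau_{j_B}}{\tau_j}\le\frac BL-\frac B4\cdot\frac8L=-\frac BL<-L.
\]

\emph{Step 2. If \eqref{eq:event} holds for every $j<T$, then $\eta_k>\ell/T^2$ for some $k<T$.}
Suppose not. Then $P_T\le\ell/T$, so the block is short. By \eqref{eq:range} and \eqref{eq:event}, every chain has at most $B$ members smaller than $T$.

If $j<k<j^+$, then $\tau_k>e^{1/L}\tau_j$, and item 2 of Lemma~\ref{lm:minres} gives $\eta_k\le2L\,d_k(\tau_j)$. By \eqref{eq:reset}, $d_{j+1}(\tau_j)\le2\eta_j^2$. Applying \eqref{eq:stab} with $\gamma=2L$ and $P_T\le1/(20L)$, we get $d_k(\tau_j)\le4\eta_j^2$. Therefore
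\begin{equation}\label{eq:square}
8L\eta_k\le(8L\eta_j)^2,\qquad j<k<j^+.
\end{equation}
Let $J_i=\{j<T:8L\eta_j\le\ell\exp(-2^i)\}$. Then $J_0$ is the whole block. By \eqref{eq:square}, if $j\in J_i$ then every index strictly between $j$ and $j^+$ lies in $J_{i+1}$. We claim that
\[
j^+-j\le(B+1)^{D-i},\qquad j\in J_i,\quad0\le i\le D.
\]
If $j\in J_D$, then $\eta_j^2\le\lambda_0e^{-L}/L$, and so $2\sqrt M\eta_j^2\le\tau_j/L$ by \eqref{eq:range}. Now \eqref{eq:reset} gives $\tau_{j+1}\le|g_{j+1}|\le e^{1/L}\tau_j$, so that $j^+=j+1$. If the claim holds for $i+1$ and $j\in J_i$, then the indices strictly between $j$ and $j^+$ are covered by the intervals $[k,k^+)$, where $k<j^+$ runs over the chain from $j+1$. There are at most $B$ such $k$, all in $J_{i+1}$. Hence $j^+-j\le1+B(B+1)^{D-i-1}$, which proves the claim.

Covering the whole block by the chain from $0$, we get $T\le B(B+1)^D<T$. This contradiction proves Step 2, and the proposition follows from $a_k\ge\eta_k^2$.
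\end{proof}

\begin{theorem}\label{th:abstract}
Suppose that an admissible sequence is accompanied by numbers $V_k\ge0$ with
\begin{equation}\label{eq:V}
V_{k+1}\le V_k-\tfrac1{48}\min\{a_k,1\},\qquad\min\{V_k,1\}\le4\lambda_k^2.
\end{equation}
Then $V_k\le\varepsilon\min\{1,V_0\}$ in both cases of Theorem~\ref{th:upper}, with $\Delta=V_0$.
\end{theorem}
\begin{proof}
In case i take $T=\lfloor8\kappa^{1/4}/(1-\bar\theta)\rfloor+1$ and $G=10^4L$. In case ii take $T$ from Proposition~\ref{pr:rand} and $G=T^4$. Divide the steps into consecutive blocks of length $T$. Call the block starting at $j$ \emph{successful} if its $a_k$ have sum at least $\min\{1,\lambda_j^2\}/G$. By \eqref{eq:V}, such a block lowers $V$ by at least $\min\{V_j,1\}/(192G)$. Hence
\[
N=\lceil192GV_0\rceil+\lceil192G\log(1/\varepsilon)\rceil
\]
successful blocks suffice. In case i every block is successful, by Proposition~\ref{pr:det}. In case ii each block is successful with conditional probability at least $1/2$ given the past. By \eqref{eq:hoeff}, the first $4N+\lceil8\log(1/\beta)\rceil$ blocks then contain $N$ successful ones with probability at least $1-\beta$.
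\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Put $\zeta_k=1/\max\{1,4\eta_k\}$. By item 1 of Proposition~\ref{pr:sc} and $\eta_k^2\le a_k$, we have $x_{k+1}\in\Omega$ and
\begin{equation}\label{eq:descent}
f(x_k)-f(x_{k+1})\ge\zeta_ka_k-\tfrac23\zeta_k^2\eta_k^2\ge\tfrac13\zeta_ka_k.
\end{equation}
If $\zeta_k<1$, the last term is at least $\eta_k/12\ge1/48$. Thus the iterates stay in the initial level set, the sequence $(f''(x_k),f'(x_k))$ is admissible, and $V_k=f(x_k)-f_*$ satisfies the first inequality in \eqref{eq:V}. The second follows from item 3 of Proposition~\ref{pr:sc}. Apply Theorem~\ref{th:abstract}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

The first example keeps two coordinates in the classical zigzag of gradient methods \cite{Akaike}, while a third coordinate makes the stopping test succeed at just that moment. As in \cite{CGT}, we prescribe the iterates first and construct the function afterwards.

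\begin{proof}[Proof of Theorem~\ref{th:lower} i]
Let $\gamma\in(0,1]$ be a constant to be fixed below, and put
\[
h=\Big(\frac4{\gamma^2\kappa}\Big)^{1/4},\qquad H=\operatorname{diag}(1,m_2,m_3),\qquad m_2=\gamma^2h^3,\quad m_3=\gamma^2h^4.
\]
Throughout, $h$ is small and the implied constants depend only on $\theta_\pm$. Consider $g=(w,t\sqrt h,1)$ with
\[
\tfrac12\le|t|\le2,\qquad\tfrac12(\theta_+^{-2}-1)^{1/2}\le|w|\le2/\theta_-.
\]
The second MINRES residual $r^2$ is the orthogonal projection of $g$ onto the line orthogonal to $Hg$ and $H^2g$. This line is spanned by $v=(v_1,v_2,1)$, where
\[
v_1=\frac{m_3(m_2-m_3)}{w(1-m_2)}=O(h^7),\qquad v_2=-\frac{\sqrt h}t\,\frac{1-m_3}{1-m_2}.
\]
Therefore
\begin{equation}\label{eq:r2}
r^2=\big(1-h(1+t^{-2})+O(h^2)\big)v,\qquad\frac{|r^2|}{|g|}=\frac1{\sqrt{1+w^2}}+O(h).
\end{equation}
Given $t$, $\theta\in[\theta_-,\theta_+]$ and a sign, the intermediate value theorem provides $w$ of that sign, in the above range, with $|r^2|=\theta|g|$. MINRES with tolerance $\theta$ then stops at its second iterate.

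We define points $x_k$ and vectors $g_k$ of the form
\[
u_k:=H^{1/2}x_k=(\xi_k,\;ht_kz_k,\;z_k),\qquad g_k=\gamma h^2z_k\,(w_k,\;t_k\sqrt h,\;1),
\]
starting from $\xi_0=0$, $t_0=1$, $z_0=b/2$. Choose $w_k$ as above for $t_k$ and $\theta_k$, with $w_k\xi_k\ge0$. Put $x_{k+1}=x_k-s_k$, where $s_k$ is the MINRES step for $(H,g_k)$ with tolerance $\theta_k$. Since $g_k-Hx_k=(e_k,0,0)$ for some number $e_k$, the last two components of $Hx_{k+1}$ are those of the residual $r_k$. By \eqref{eq:r2} and the choice of sign,
\begin{gather*}
t_{k+1}=-\frac{1+O(h^3)}{t_k},\qquad z_{k+1}=\big(1-h(1+t_k^{-2})+O(h^2)\big)z_k,\\
|\xi_{k+1}|\le\max\{|\xi_k|,\gamma h^2z_k|w_k|\}+O(\gamma h^9).
\end{gather*}
Hence the construction continues for $k\le K=\lfloor1/(10h)\rfloor$, with
\[
|t_k|=1+O(h^2),\quad z_k\ge\tfrac34z_0,\quad z_k-z_{k+1}\ge hz_0,\quad|\xi_k|+|e_k|=O(\gamma h^2).
\]

Let $\chi$ be a fixed smooth function on $\R^3$, equal to $1$ near the origin and supported in the open unit ball. Writing $\xi$ for the first coordinate of $u$, define
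\[
\varphi(u)=\tfrac12|u|^2+\sum_{k\le K}e_k(\xi-\xi_k)\,\chi\Big(\frac{u-u_k}{hz_0/2}\Big),\qquad f(x)=\varphi(H^{1/2}x).
\]
The terms of the sum have disjoint supports, which avoid the origin. Thus $\|\varphi''-I\|=O(\gamma h/z_0)$ and $\|\varphi'''\|=O(\gamma/z_0^2)$. Fix $\gamma$ so small that $\frac12I\preceq\varphi''\preceq2I$ and $\|\varphi'''\|\le1/2$. Then $f$ is self-concordant, $f_*=f(0)=0$, and $M/\mu\le4/m_3=\kappa$.

Moreover $f'(x_k)=g_k$, $f''(x_k)=H$ and $\lambda(x_k)=z_k(1+O(h^2))\le b$. So all steps are undamped, and $x_0,\dots,x_K$ are the iterates of \eqref{eq:method}. Finally,
\[
f(x_k)=\tfrac12|u_k|^2\ge\tfrac9{32}z_0^2\ge\tfrac12f(x_0),\qquad k\le K.\qedhere
\]
\end{proof}

The second example forces the nesting that appeared in Proposition~\ref{pr:rand}. Correcting a coordinate disturbs all the coordinates that precede it.

\begin{proof}[Proof of Theorem~\ref{th:lower} ii]
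Put $D=\lfloor\frac14\log_2\log\kappa\rfloor$ and
\[
n=2^D+1,\qquad N=\binom{n-1}D,\qquad B=2^{3D^2},\qquad\Gamma=B^{(n+1)2^{D+1}}.
\]
For large $D$ we have $2^{D^2/2}\le N\le B^{1/3}$. The symbols $O$ and $o$ refer to $D\to\infty$ and are uniform in all indices. Let $v_i=B^{i-n-1}$ for $1\le i\le n$, let $W=\operatorname{diag}(\Gamma^{-1},\dots,\Gamma^{-n})$, and define
\[
\varphi(u)=\tfrac12|u|^2+\chi(|u|^2)\,|u|^2\ip vu,\qquad f(x)=\varphi(Wx),
\]
where $\chi$ is a fixed smooth function with compact support, equal to $1$ on $[0,1]$. Since $|v|=(1+o(1))/B$, both $\|\varphi''-I\|$ and $\|\varphi'''\|$ are $O(1/B)$. For large $D$, therefore, $f$ is self-concordant with minimizer $0$, and $M/\mu\le4\Gamma^{2n}\le\exp(16^D)\le\kappa$.

Write $u_k=Wx_k$, $y_k=\varphi'(u_k)=W^{-1}g_k$ and $p_k=u_{k+1}-u_k$. Choose $x_0$ so that $y_0=v$. As $f$ decreases, $|u_k|$, $|y_k|$ and $\lambda_k$ are $O(1/B)$. Thus all steps are undamped, $\eta_k=(1+o(1))|p_k|$, and $P_N=o(1)$. Dropping the index $k$ and writing $y'=W^{-1}r_k$, we have
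\begin{align}
y&=(1+2\ip vu)u+|u|^2v,\label{eq:c1}\\
y'-y&=(1+2\ip vu)p+2\ip vpu+2\ip upv,\label{eq:c2}\\
y_{k+1}&=y'+|p|^2v+2\ip vpp.\label{eq:c3}
\end{align}

For $0\le i<n$, call a time $k$ \emph{$i$-settled} if $|g_k|\le\Gamma^{-i-1}$. Every time is $0$-settled. At an $i$-settled time the first $i$ components of $y$ and $y'$ are at most $1/\Gamma$ in modulus. Put $\rho_i=\theta_-\Gamma^{-i-1}/2$. The last $n-i$ components of $g_k$ always have norm at most $\rho_i$. Using this and item 2 of Lemma~\ref{lm:minres}, we get
\begin{equation}\label{eq:unsettled}
d_k(\rho_i)\le2|(y_{k,1},\dots,y_{k,i})|,\qquad
\eta_k\le2d_k(\rho_i)\ \text{ if $k$ is not $i$-settled}.
\end{equation}

Let $\omega_0=1$ and $\omega_{l+1}=(\omega_lB^{-n-1})^2$, so that $1/\Gamma\le\omega_Dv_1/B$. Say that a time $k$ has \emph{type $(j,l)$} if, for some $\omega\in[\omega_l,1]$,
\[
\tfrac12\omega v_i\le y_{k,i}\le2\omega v_i,\qquad1\le i\le j.
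\]
In that case \eqref{eq:unsettled} and \eqref{eq:stab} show, for $1\le i\le j$ and $k\le t<N$, that
\begin{equation}\label{eq:steps}
|p_t|=O(\omega v_i)\qquad\text{if no time in $[k,t]$ is $i$-settled}.
\end{equation}

\emph{Claim.} Let $j<n$ and $0\le l\le D$. If $k$ has type $(j,l)$ and $k'\in[k,N]$ is $j$-settled, then $k'-k+1\ge\binom j{D-l}$.

The claim is trivial for $l=D$. Let $l<D$ and assume it for $l+1$. Let $k_i$ be the first $i$-settled time from $k$ on, so that $k=k_0\le k_1\le\dots\le k_j\le k'$. Fix $1\le i\le j$. Between the times $k$ and $k_{i-1}$, the $i$-th component of $y$ changes by $O(N\omega v_i/B)=o(\omega v_i)$; this is \eqref{eq:steps} if $i>1$, and is trivial if $i=1$. At time $k_i$ that component is at most $1/\Gamma=o(\omega v_i)$. Hence there is $t\in[k_{i-1},k_i)$ with
\begin{equation}\label{eq:big}
|p_t|\ge\frac{\omega v_i}{5N}.
\end{equation}

This time $t$ is $(i-1)$-settled. Indeed, for $i>1$, \eqref{eq:mono}, \eqref{eq:unsettled} and \eqref{eq:steps} give
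\[
d_t(\rho_{i-1})=O(\omega v_{i-1}+N\omega^2v_i^2)=O(N\omega v_i/B)=o(\omega v_i/N),
\]
and if $t$ were not $(i-1)$-settled, \eqref{eq:unsettled} would contradict \eqref{eq:big}.

By \eqref{eq:big}, $\omega_{l+1}\le|p_t|^2\le1$ and $1/\Gamma=o(|p_t|^2v_1)$. Let $m<i$. At time $t$, equation \eqref{eq:c1} gives $|u_{t,m}|\le v_m$. Then \eqref{eq:c2} gives $|p_{t,m}|\le|p_t|v_m$, and \eqref{eq:c3} gives
\[
y_{t+1,m}=(1+o(1))\,|p_t|^2v_m.
\]
So $t+1$ has type $(i-1,l+1)$. Since $k_i\ge t+1$ is $(i-1)$-settled, the induction hypothesis yields
\[
k_i-k_{i-1}\ge k_i-t\ge\binom{i-1}{D-l-1}.
\]
Summation over $i=1,\dots,j$ proves the claim.

Time $0$ has type $(n-1,0)$ with $\omega=1$, so no time smaller than $N-1$ is $(n-1)$-settled. By \eqref{eq:steps}, $|u_k-u_0|=O(N/B^2)=o(|u_0|)$ for $k\le N-1$. Hence $f(x_k)=(1+o(1))f(x_0)$ for these $k$, and $N\ge2^{D^2/2}$ completes the proof.
\end{proof}

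\section{Special cases}\label{sec:special}

We first apply Theorem~\ref{th:upper} to the barrier method. One inner product is used along the whole path. If it is the one defined by the initial Hessian, as in the test of \cite{FS}, then $\kappa_0=1$ below.

\begin{theorem}\label{th:path}
Let $\phi$ be a $\nu$-barrier on a bounded set $\Omega$, and let $c$ be scaled so that $\sup_\Omega\ip c\cdot-\inf_\Omega\ip c\cdot\le1$. Suppose that $\phi(x_0)\le\min\phi+1$ and that $\phi''(x_0)$ has condition number at most $\kappa_0$. Take $\varepsilon,\beta\in(0,1)$. Put $t_i=(1+\nu^{-1/2})^{i-1}$, and let $J$ be the first index with $t_J\ge2\nu/\varepsilon$.

For $i=1,\dots,J$ in turn, starting from $x_0$, apply $N$ steps of \eqref{eq:method} to $f_{t_i}$, where $f_t=t\ip c\cdot+\phi$. Use independent tolerances with a common $\alpha$-diffuse law. There is $N$, depending only on $\alpha,\nu,\kappa_0,\varepsilon,\beta$, such that the final point $x$ satisfies $\ip cx-\inf_\Omega\ip c\cdot\le\varepsilon$ with probability at least $1-\beta$, and
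\[
JN\le\sqrt\nu\,\exp\Big(C\Big(\log\log\frac{16\kappa_0\nu}\varepsilon\Big)^2\Big)\log\frac2\beta,
\]
where $C$ depends only on $\alpha$.
\end{theorem}
\begin{proof}
We first bound the condition numbers. Let $0\le t\le t_J\le4\nu/\varepsilon$, and let $x$ have decrement at most $1/4$ for $f_t$. For $y\in\Omega$ put $\eta=\|y-x\|_x$ and $z=(x+y)/2$. Items 2 and 4 of Proposition~\ref{pr:sc} give
\[
\eta-2\le\frac{\eta^2}{2+\eta}\le\ip{\phi'(z)-\phi'(x)}{y-x}\le2\nu+t+\frac\eta4.
\]
So $\Omega-\Omega$ contains the open unit ball of $\|\cdot\|_x$ and lies in its ball of radius $O(\nu/\varepsilon)$. By \eqref{eq:descent}, from any point where $f_t-\min f_t\le2$, the method \eqref{eq:method} with zero tolerances reaches such an $x$ in at most $96$ steps. Each step changes the Hessian by a bounded factor. Hence the Hessians at all points where $f_t-\min f_t\le2$ for some $t\in[0,t_J]$, and these points include $x_0$, agree up to a factor $O((\nu/\varepsilon)^2)$. On these level sets, therefore, $\kappa=O(\kappa_0(\nu/\varepsilon)^4)$.

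The first stage starts with gap at most $2$. Let $x(t)$ minimize $f_t$ and let $\psi(t)=f_t(x(t))$. Then $\psi'(t)=\ip c{x(t)}$ and $-\psi''(t)=(\|c\|^*_{x(t)})^2\le\nu/t^2$. Suppose that a stage with parameter $t$ ends at $x$ with gap at most $1/50$. By item 2 of Proposition~\ref{pr:sc}, $\|x-x(t)\|_{x(t)}\le1/4$. For $t'=(1+\nu^{-1/2})t$ we get
\begin{align*}
f_{t'}(x)-\psi(t')={}&[f_t(x)-\psi(t)]+(t'-t)\ip c{x-x(t)}\\
&+[\psi(t)+(t'-t)\psi'(t)-\psi(t')]\le\tfrac1{50}+\tfrac14+\tfrac12<2.
\end{align*}
Take $N$ from Theorem~\ref{th:upper} ii, with gap $2$, accuracy $1/50$ and failure probability $\beta/J$. With probability at least $1-\beta$, every stage ends with gap at most $1/50$. By item 4 of Proposition~\ref{pr:sc}, the final error is then at most $(\nu+\sqrt\nu/4)/t_J\le\varepsilon$. Since $J=O(\sqrt\nu\log(2\nu/\varepsilon))$, the bound on $JN$ follows.
\end{proof}

We end with general equations. Here the solver is LSQR \cite{PS82}, started at $0$. Its $j$-th iterate for $AS=-g$ minimizes $|g+AS|$ over $S\in A^T\mathcal K_j$, where $\mathcal K_j$ is formed with $H=AA^T$. It therefore equals $-A^Ts^j$, with $s^j$ the MINRES iterate for $(H,g)$. The inverse $F'(x_0)^{-1}$ appears in the assumptions of the next theorem, but not in the stopping test. The price is a factor of order $\sqrt{\log2\kappa_0}$ in Kantorovich's condition.

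\begin{theorem}\label{th:kant}
There is an absolute constant $c>0$ with the following property. Let $F$ be a $C^1$ map from the open ball of radius $1/(2\Lambda)$ about $x_0\in\R^n$ into $\R^n$. Let $F'(x_0)$ be non-singular with condition number $\kappa_0$, and suppose that, on this ball,
\begin{gather*}
\|F'(x_0)^{-1}[F'(y)-F'(x)]\|\le\Lambda|y-x|,\\
|F'(x_0)^{-1}F(x_0)|\le b,\qquad b\Lambda\le\frac c{\sqrt{\log2\kappa_0}}.
\end{gather*}
Let $x_{k+1}=x_k+S_k$, where $S_k$ is the first LSQR iterate with
\[
|F(x_k)+F'(x_k)S_k|\le\theta_k|F(x_k)|,\qquad\theta_k\in[0,1).
\]
Then $\{x_k\}$ is well defined and converges to a point $x_*$ of the ball. Moreover, for $\varepsilon,\beta\in(0,1)$:
\begin{itemize}
\item[i)] If all $\theta_k\le\bar\theta<1$, then $F(x_*)=0$, and $|F'(x_k)^{-1}F(x_k)|\le\varepsilon b$ for
$k\ge C(1-\bar\theta)^{-1}\sqrt{\kappa_0}\,\log(2\kappa_0)\log(2/\varepsilon)$, with $C$ absolute.
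\item[ii)] If the $\theta_k$ are independent with a common $\alpha$-diffuse law, then $F(x_*)=0$ almost surely. With probability at least $1-\beta$, the same inequality holds for all
$k\ge\exp(C(\log\log16\kappa_0)^2)\log(2/(\varepsilon\beta))$, where $C$ depends only on $\alpha$.
\end{itemize}
\end{theorem}
\begin{proof}
Rescale $x$ so that $\Lambda=1$, and take $g_k=F(x_k)$, $H_k=F'(x_k)F'(x_k)^T$. Then $\eta_k=|S_k|$ and $\|v\|_k^*=|F'(x_k)^{-1}v|$. On the ball, $\|F'(x_0)^{-1}F'(x)-I\|\le1/2$ and $\|F'(x)^{-1}F'(x_0)\|\le2$. Hence we may take $\kappa=9\kappa_0^2$, and \eqref{eq:adm} holds for every step that stays in the ball.

We show by induction that $P_K\le1/20$ for all $K$. Assume this for some $K$. By Lemma~\ref{lm:short}, $\lambda_k\le2\lambda_j$ for $j\le k\le K$. In particular $\lambda_k\le2b\le1/40$ if $c$ is small. For $k<K$, \eqref{eq:adm} and item 1 of Lemma~\ref{lm:minres} give
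\[
\lambda_{k+1}^2\le\Big((1+2\eta_k)\sqrt{\lambda_k^2-a_k}+2\eta_k^2\Big)^2\le(1+2\eta_k)^2\lambda_k^2-\frac{a_k}2.
\]
Thus $V_k=\lambda_k^2e^{-4P_k}$ satisfies $V_{k+1}\le V_k-a_k/3$, and so $\sum_{j\le k<K}a_k\le3\lambda_j^2$.

Divide the steps $0,\dots,K-1$ into phases. A phase starting at $j$ ends with the first step $k$ for which $\lambda_{k+1}<\lambda_j/2$, or with step $K-1$. Without its last step, a phase is a short block. By Lemma~\ref{lm:length}, the $\eta_k$ of the phase have sum at most $2\lambda_j+2\sqrt{3L}\,\lambda_j+48L\lambda_j^2$. Since $\lambda_j$ is at least halved from one phase to the next, $P_K=O(\sqrt L\,b+Lb^2)$, which is at most $1/40$ if $c$ is small. As $\eta_K\le\lambda_K\le1/40$, we get $P_{K+1}\le1/20$.

Hence $\{x_k\}$ converges inside the ball and the sequence $(H_k,g_k)$ is admissible. Also \eqref{eq:V} holds, and $V_k\le\lambda_k^2\le2V_k$. Both items follow from Theorem~\ref{th:abstract}, applied with accuracy $\varepsilon^2/2$.
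\end{proof}

\begin{remark}
Suppose that $F$ is analytic on the ball of radius $1/\gamma$ about $x_0$, where $\gamma>0$ is Smale's invariant at $x_0$. Then $\|F'(x_0)^{-1}F''(x)\|\le2\gamma/(1-\gamma|x-x_0|)^3$, so Theorem~\ref{th:kant} applies with $\Lambda=4\gamma$ whenever $b\gamma\le c/(4\sqrt{\log2\kappa_0})$.
\end{remark}

\end{document}
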